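# A few rays per point: Reconstructing a manifold from its sparse geodesic graph

Claude

*Autonomous unpublished manuscript*

**Propagating wave packets on a dataset produces a graph that joins each sample to a few others at geodesic distance close to a chosen time $t$. We show that, in a random model of this graph, a bounded number of rays per sample determines the geometry. The $N$ samples are independent points on a smooth closed manifold of dimension at least two, taken from a known compact class, and $t$ is small compared with the injectivity radius in an explicit sense. Each ray ends at a random sample at distance $t\pm\delta$, where $N^{-1+\varepsilon}\le\delta\le N^{-\varepsilon}$. From the directed edges alone, a polynomial-time algorithm recovers the manifold, its metric and all pairwise geodesic distances to within $\delta^{1-\varepsilon}$, with probability tending to one. With a bounded number of rays, no method achieves error $o(\delta)$.**

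Geometric data analysis often begins by replacing coordinates with a graph. Usually the edges are short, so that paths in the graph imitate curves on the data manifold. Kumar and Sarovar [1] proposed a graph with long edges. They launch a few coherent states from each sample, propagate them with a data-driven wave operator, and record where they arrive. Their analysis, together with [2], shows that each edge has a prescribed geodesic length up to a small error. In their torus experiment, a layout computed from one propagation time and forty rays per point already displays the shape of the data.

This raises the converse question: how much of the geometry does such a graph contain, and how many rays are needed? Hop counts measure distance only in multiples of the edge length. At bounded degree, almost no pairs of vertices have a common neighbor. The metric that defines the edge lengths is itself unknown.

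We answer the question in the following setting. A *model* $(\mathcal M,g,\mathsf p,w)$ consists of a smooth, closed, connected Riemannian manifold of dimension $\nu\ge2$, a smooth positive probability density $\mathsf p$, and a smooth positive weight $w$ on $\mathcal M\times\mathcal M$. Draw $x_1,\dots,x_N$ independently from $\mathsf p$, write $d$ for geodesic distance, and put
$$\mathcal N_i=\{j:\ |d(x_i,x_j)-t|\le\delta\}.$$
Given the samples, draw $j(i,1),\dots,j(i,k)$ from $\mathcal N_i$ for each $i$, all independently, with probabilities proportional to $w(x_i,x_j)$. The weight allows any smooth positive distribution of launch directions. We call these draws *rays*, and the $N\times k$ table of them the *geodesic graph*. If $\mathcal N_i$ is empty, row $i$ is filled arbitrarily.

Call $t>0$ *admissible* for $(\mathcal M,g)$ if one of the following holds:

- **(A)** $t\le \operatorname{inj}(\mathcal M)/(100\sqrt\nu)$;
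- **(B)** $2t<\operatorname{inj}(\mathcal M)$, and all sectional curvatures are at most $1/(9t^2)$.

A *compact class* consists of finitely many smooth $\nu$-manifolds and, on each, a $C^\infty$-compact set of triples $(g,\mathsf p,w)$. This expresses the usual a priori bounds on geometry and smoothness.

**Theorem 1.** *Let $\mathfrak M$ be a compact class, let $t$ be admissible for all its members, and let $0<\varepsilon<1/2$. There are an integer $k$, independent of $N$, and a polynomial-time algorithm, both depending only on $\mathfrak M,t,\varepsilon$, with the following property.*

*For any model in $\mathfrak M$ and any $\delta\in[N^{-1+\varepsilon},N^{-\varepsilon}]$, the algorithm receives $\delta$ and the geodesic graph. It returns a Riemannian manifold $(\mathcal M',g')$ and points $y_1,\dots,y_N\in\mathcal M'$. With probability tending to one as $N\to\infty$, uniformly in the model and in $\delta$, there is a diffeomorphism $F:\mathcal M\to\mathcal M'$ such that*
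$$\|F^*g'-g\|_{C^0}+\max_i d(x_i,F^{-1}y_i)+\max_{i,j}|d_{g'}(y_i,y_j)-d(x_i,x_j)|\le\delta^{1-\varepsilon}.$$

Thus $O(N)$ edges determine all $\binom N2$ distances almost as accurately as they specify their own lengths. For $\delta=N^{-1+\varepsilon}$ the error is at most $N^{-1+2\varepsilon}$ in every dimension. When $\varepsilon$ is small, this is far below the sample spacing $N^{-1/\nu}$. An error of order $\delta/k$ is unavoidable (Proposition 5).

The geometric ingredient is that one propagation time determines the metric.

**Theorem 2.** *Let $\mathcal M,\mathcal M'$ be smooth, closed, connected Riemannian manifolds of dimension at least two, with $t$ admissible for $\mathcal M$ and $t<\operatorname{inj}(\mathcal M')$. A homeomorphism $f:\mathcal M\to\mathcal M'$ satisfying $d(x,y)=t\iff d'(fx,fy)=t$ is an isometry.*

The reconstruction uses this to identify a rough picture, which it then sharpens.

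> **Algorithm.**
> 1. Split the vertices into a bounded number of groups, using only edge counts.
> 2. Try all placements of these groups on a fixed finite list of reference manifolds. Keep one that reproduces the edge counts.
> 3. Correct the metric and the positions together, by one linearized step toward making every edge have length $t$.
> 4. Discard vertices that disagree with their rays, and relocate them by trilateration.
> 5. Repeat steps 3 and 4, $O(\log\log N)$ times in all.

The result has three limitations. The ray endpoints follow the random model above, which idealizes the output of [1]; we do not derive that law from the wave propagator. The constants, including $k$, come partly from compactness and are not practical. Finally, the theorem concerns our algorithm, not the force-directed layout used in [1].

# Supplementary Material

## I. OVERVIEW

Section II.B proves Theorem 2 and a linear stability estimate on the manifold. Section II.C transfers the estimate to all sample pairs at distance $t\pm\delta$, and Section II.D transfers it to boundedly many rays per sample. Section II.E constructs the algorithm and proves Theorem 1. Section III gives lower bounds, and Section IV discusses earlier work.

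## II. METHODS AND THEORY

### II.A. Notation

Constants $C,c>0$ depend only on $\mathfrak M,t,\varepsilon$ and on parameters already fixed. "W.h.p." means with probability tending to one, uniformly as in Theorem 1. For vectors indexed by vertices we write $\|a\|_q=(N^{-1}\sum_i|a_i|^q)^{1/q}$, and for vertex sets $|S|=\#S/N$. We fix
$$p=\max(40,4/\varepsilon^2).$$
Each underlying smooth manifold is embedded once and for all in the unit cube of some $\mathbb R^D$. The embedding need not be isometric.

The geodesic flow on the unit sphere bundle $S\mathcal M$ is $\Phi^s$, with generator $X$. Symmetric tensors are viewed as functions on $S\mathcal M$. Let $K(x,dy)$ be the probability measure on the geodesic sphere $S_t(x)$ proportional to $w(x,y)\mathsf p(y)\,dA(y)$. The limiting law of an edge is
$$\mu(dx,dy)=\mathsf p(x)\,dx\,K(x,dy).$$

We use two facts repeatedly.

**(S)** A smoothly weighted mean over spheres of a fixed radius below the injectivity radius maps $H^s$ to $H^{s+1/2}$ for every $s$. So does its adjoint. Indeed, it is a Fourier integral operator of order $-(\nu-1)/2$ associated with two canonical graphs [3, Ch. 6]. The same holds for tensors, and the bounds are uniform on compact families.

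**(G)** Suppose $2t<\operatorname{inj}(\mathcal M)$ and $0<d(x,x')\le2t$. Then $S_t(x)$ and $S_t(x')$ meet. They are transversal, except at the midpoint when $d(x,x')=2t$.

To see (G), let $\gamma$ be the unit-speed minimizing geodesic from $x$ to $x'$, extended in both directions. Then $d(\gamma(t),x')\le t\le d(\gamma(-t),x')$, and $S_t(x)$ is connected. Transversality follows from the Gauss lemma. Consequently, distinct points have distinct spheres, and $K^2(x,\cdot)$ is equivalent to volume on the ball $B(x,2t)$.

### II.B. Continuum rigidity at a single time

We first show that a quadratic observable cannot oscillate along geodesics with an admissible period.

**Proposition 1.** *Let $t$ be admissible and let $U$ be a smooth symmetric 2-tensor with $U\circ\Phi^t=U$. Then $XU=0$.*

*Proof.* Let $\nabla^v,\nabla^h$ be the vertical and horizontal gradients, both normal to the velocity. The function $W=XU$ is a cubic form in the velocity, so in $L^2(S\mathcal M)$
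$$\|\nabla^vW\|^2\le3(\nu+1)\|W\|^2\le9(\nu-1)\|W\|^2.$$
It therefore suffices to prove
$$(\nu-1)\|W\|^2\le\vartheta\|\nabla^vW\|^2\quad\text{for some }\vartheta<1/9.\tag{1}$$

For normal Jacobi fields, write $[J_1,J_2]=\langle J_1,J_2'\rangle-\langle J_1',J_2\rangle$ for the Wronskian. For $u\in C^\infty(S\mathcal M)$, let $J_u^z$ be the Jacobi field along the geodesic of $z$ with initial data $(\nabla^vu(z),-\nabla^hu(z))$. Then $[J_u^z,\cdot\,]$ is the differential of $u$ on normal variations. Hence, with $u_s=u\circ\Phi^s$,
$$J^z_{u_s}(r)=J_u^{\Phi^sz}(r-s).\tag{2}$$
The commutator formula $\operatorname{div}^h\nabla^v-\operatorname{div}^v\nabla^h=(\nu-1)X$ of [4] and integration by parts give
$$\int_{S\mathcal M}[J_u^z,J_{Xu}^z]\,dz=(\nu-1)\|Xu\|^2.\tag{3}$$

*Case (B).* Put $\omega=1/(3t)$ and $a(s)=\|\nabla^vW_s\|$, which has period $t$. By (2) and the Jacobi equation,
$$\tfrac12(a^2)''\ge\|\nabla^hW_s\|^2-\omega^2a^2,\qquad |a'|\le\|\nabla^hW_s\|.$$
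Integration over a period gives $\int\|\nabla^hW_s\|^2ds\le\omega^2\int a^2ds$. Also $a''\ge-\omega^2a$ where $a>0$, so comparison from a maximum point gives $\max a\le a(0)/\cos(\omega t/2)$.

Apply (3) to $u=U_s-t^{-1}\int_0^tU_r\,dr$ and average over $s$. This function has mean zero in $s$, and $\partial_su=Xu=W_s$. Wirtinger's inequality, applied to both of its gradients, yields
$$(\nu-1)\|W\|^2\le2\cdot\frac t{2\pi}\,\omega\max a^2\le\frac{\|\nabla^vW\|^2}{3\pi\cos^2(1/6)}.$$
The denominator exceeds $9$.

*Case (A).* Let $n=\lfloor100\sqrt\nu\rfloor$ and fix $z$. Let $\ell(s)$, $0\le s\le nt$, be an $H^1$ path of normal Jacobi fields that vanishes at both ends. Put $\zeta(s)=\ell(s)(s)$ and $\xi(s)=\ell(s)'(s)$, and let a dot denote differentiation of the path. The Jacobi equation $J''+RJ=0$ gives
$$|\zeta'|^2-\langle R\zeta,\zeta\rangle=|\dot\ell(s)(s)|^2-[\ell,\dot\ell]+\langle\xi,\zeta\rangle'.$$
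The geodesic minimizes on $[0,nt]$, so its index form is nonnegative. Therefore
$$\int_0^{nt}[\ell,\dot\ell]\,ds\le\int_0^{nt}|\dot\ell(s)(s)|^2ds.\tag{4}$$

The path $Y(s)=J^z_{W_s}$ has period $t$ and mean zero. On $[0,t]$ define
$$q(s)=\frac1n\sum_{l=0}^{n-1}|Y(s)(s+lt)|^2,\qquad B(s,r)=\frac{[Y(s),Y(r)]}{\sqrt{q(s)q(r)}}.$$
Absence of conjugate points gives $q\ge c|Y|^2$. Quotients are set to zero where $q=0$. Thus $B$ is a bounded kernel of rank less than $2\nu$. If $\|B\|$ is its operator norm on $L^2(0,t)$, its Hilbert–Schmidt norm is at most $b\|B\|$, where $b=\sqrt{2\nu}$. Hence
$$\Big|\iint_{s<r}B(s,r)\psi(s)\psi(r)\Big|\le\tfrac12b\|B\|\|\psi\|^2.\tag{5}$$

Choose unit vectors $\psi_1,\psi_2$ with $\iint B(s,r)\psi_1(s)\psi_2(r)=\|B\|$. Define a closed path by $\ell(0)=0$ and
$$\dot\ell(s+lt)=\Big(\psi_1(s)\cos\frac{2\pi l}n+\psi_2(s)\sin\frac{2\pi l}n\Big)\frac{Y(s)}{\sqrt{q(s)}}.$$
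The right side of (4) is at most $2n$. On the left, pairs of distinct periods contribute
$$\|B\|\sum_{l<l'}\sin\frac{2\pi(l'-l)}n=\frac n2\cot(\pi/n)\|B\|.$$
By (5), the remaining terms total at most $nb\|B\|/2$ in absolute value. Thus $\|B\|\le4/(\cot(\pi/n)-b)$.

Since $Y$ is the derivative of the closed path $J^z_{U_s}$, inequality (5) with $\psi=\sqrt q$ now gives
$$\int_0^t[J^z_{U_s},J^z_{W_s}]\,ds\le\vartheta\int_0^tq\,ds,\qquad\vartheta=\frac{2b}{\cot(\pi/n)-b}.$$
By (2) and periodicity, $Y(s)(s+lt)=\nabla^vW(\Phi^{s+lt}z)$. Integrating over $z$ and using (3) proves (1), because $\cot(\pi/n)>30\sqrt\nu>19b$. ∎

*Proof of Theorem 2.* We first prove that $f$ is smooth. Fix $x_0$. Choose $q_1,\dots,q_\nu\in S_t(x_0)$ so that the directions from $f(x_0)$ to the points $f(q_l)$ are independent. By the implicit function theorem, there is a smooth $\tau$ such that
$$f(x)=\tau(f(q'_1),\dots,f(q'_\nu))$$
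whenever $x$ is near $x_0$ and each $q_l'\in S_t(x)$ is near $q_l$.

Embed $\mathcal M'$ in a cube, extend $\tau$ to a smooth periodic function, and expand it in a Fourier series. Averaging over the $q'_l$ gives, near $x_0$,
$$f=\sum_\xi\hat\tau(\xi)\prod_{l=1}^\nu K_l\big[e^{i\xi_l\cdot f}\big],$$
where the $K_l$ are weighted spherical means. If $f\in H^s$ with $s\ge0$, then (S) puts each factor in the algebra $H^{s+1/2}\cap L^\infty$, with norm polynomial in $\xi$. Hence $f\in H^{s+1/2}$. By induction $f$ is smooth, and the same argument applies to $f^{-1}$.

Let $\tilde g=f^*g'$ and $U(x,v)=|g(v,\cdot)|^2_{\tilde g}$. The distances $d$ and $\tilde d$ share the level set $\{d=t\}$, so their differentials are proportional there. Comparing lengths at the two endpoints gives $U\circ\Phi^t=U$. By Proposition 1, $U$ is constant along $g$-geodesics.

An extreme value $\lambda^2$ of $U$ is therefore attained along a whole orbit. Along it, the Hamiltonian $|\xi|_{\tilde g}-\lambda|\xi|_g$ has zero differential. The orbit is thus also a $\tilde g$-geodesic, with speed $1/\lambda$. It first reaches $\tilde d$-distance $t$ at time $\lambda t$, and by hypothesis this happens at time $t$. So $\lambda=1$ at both extremes, and $\tilde g=g$. ∎

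For the quantitative version, put $Ih=\int_0^th\circ\Phi^s\,ds$.

**Proposition 2.** *Uniformly over $\mathfrak M$, every symmetric 2-tensor $h\in H^{-1}$ with $Ih\in L^2$ satisfies $\|h\|_{H^{-1}}\le C\|Ih\|_{L^2(S\mathcal M)}$.*

*Proof.* Multiply the identity $h=h\circ\Phi^t-XIh$ by $v\otimes v$ and integrate over each unit sphere. The left side becomes an invertible bundle map applied to $h$. The right side becomes a spherical mean of $h$ plus the divergence of a fiber moment of $Ih$. By (S),
$$\|h\|_{H^{-1}}\le C\big(\|Ih\|_{L^2}+\|h\|_{H^{-3/2}}\big).$$
If the proposition failed, compactness of $\mathfrak M$ and of the inclusion $H^{-1}\subset H^{-3/2}$ would give a model and a tensor $h\ne0$ with $Ih=0$. The same identity and (S) show that $h$ is smooth and periodic. Proposition 1 then gives $Ih=th$, a contradiction. ∎

### II.C. From the manifold to the samples

Write $\langle u\rangle$ for the mean of $u_{ij}$, given the samples, when $i$ is uniform and $j$ is the endpoint of a fresh ray from $i$. Let $\rho=N^{-\varepsilon/(2\nu)}$. Partition $\mathcal M$ into *cells* of diameter at most $C\rho$ and volume at least $c\rho^\nu$. For a vector $a$, let $\bar a$ be the step function whose value on a cell is the average of $a_i$ over its samples.

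**Lemma 1.** *W.h.p. the following hold.*

*(a) Each cell $Q$ contains $(1+O(N^{-c}))N\mathsf p(Q)$ samples. For every $i$ and every Lipschitz $\phi$,*
$$\frac1{2N\delta}\sum_{j\in\mathcal N_i}\phi(x_j)=\int_{S_t(x_i)}\phi\,\mathsf p\,dA+O(N^{-c}\|\phi\|_{\rm Lip}).$$

*(b) For each of finitely many prescribed smooth functions $\chi$, and all vectors $a,b$,*
$$\langle\chi(x_i,x_j)a_ib_j\rangle=\int\chi(x,y)\bar a(x)\bar b(y)\,d\mu+O(N^{-c})\|a\|_2\|b\|_2.$$

*Proof.* For (a), condition on $x_i$ and divide its annulus into sectors of angular size comparable to $\rho$. Each sector, and each cell, has expected count at least $cN^{\varepsilon/2}$. Apply Bernstein's inequality and a union bound.

For (b), part (a) and the Schur test let us replace the normalizing sums of the ray probabilities by their limits. The left side becomes $N^{-2}\sum T_\delta(x_i,x_j)a_ib_j$. Here $T_\delta$ is the kernel, on $L^2(\mathsf p)$, of an average of weighted spherical means over radii in $[t-\delta,t+\delta]$. Let $T_0$ be the mean at radius $t$.

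The difference $T_\delta-T_0$ is $O(\delta)$ from $H^1$ to $L^2$, hence $O(\delta^{1/2})$ from $H^{1/2}$ to $L^2$. Composing with its adjoint and using (S) shows that it is $O(\delta^{1/4})$ on $L^2$. If $\Pi$ averages over cells, then $1-\Pi$ is $O(\rho^{1/2})$ from $H^{1/2}$ to $L^2$. Thus $R=T_\delta-\Pi T_0\Pi$ has norm $O(N^{-c})$. Its kernel is $O(1/\delta)$ and has bounded absolute row and column integrals.

It remains to bound the matrix $N^{-1}R(x_i,x_j)$. Its diagonal is $O(1/(N\delta))$. Averaging over random bipartitions bounds the expected norm of the rest by $4\,\mathbb E\|N^{-1}R(x_i,x'_j)\|$, where $x'$ is an independent sample.

Rudelson's lemma [5], with symmetrization, gives for independent identically distributed vectors in a Hilbert space
$$\mathbb E\Big\|\frac1N\sum_i v_i\otimes v_i\Big\|\le2\|\mathbb E\,v\otimes v\|+C\frac{\log N}N\,\mathbb E\max_i|v_i|^2.$$
Apply it to the rows $N^{-1/2}(R(x_i,x_j'))_j$ conditionally on $x'$, and then to the functions $R(\cdot,x_j')$. In both cases the expected maximum is $O(1/\delta)$, by Bernstein's inequality in the first case. We obtain
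$$\mathbb E\|N^{-1}R(x_i,x_j')\|^2\le4\|R\|^2+C\frac{\log N}{N\delta}.$$
Markov's inequality and the cell counts finish the proof. ∎

From now on we condition on samples satisfying Lemma 1. A ray then ends at any specified vertex with probability at most $C/(N\delta)$, and $\langle|a_j|\rangle\le C\|a\|_1$.

Perturb the metric by a smooth tensor $h$ and the samples by vectors $e_i\in T_{x_i}\mathcal M$. The first variation of $d(x_i,x_j)$ is
$$u_{ij}(h,e)=\frac12\int_\gamma h(\dot\gamma,\dot\gamma)+g(e_j,\dot\gamma)-g(e_i,\dot\gamma),$$
where $\gamma$ is the unit-speed minimizing geodesic from $x_i$ to $x_j$. A change of coordinates corresponds to $e=Z$ and $h=-\mathcal L_Zg$ for a vector field $Z$, and it gives $u=0$. The next lemma is an approximate converse.

**Lemma 2.** *(a) There is a linear map $L$ into a Euclidean space of bounded dimension such that, for all $e$,*
$$|Le|\le C\|e\|_2,\qquad\|e\|_2\le C\big(\langle u(0,e)^2\rangle^{1/2}+|Le|\big).$$

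*(b) For every $(h,e)$ there is a smooth vector field $Z$ with*
$$\|h+\mathcal L_Zg\|_{H^{-1}}+\|e-Z\|_2\le C\langle u^2\rangle^{1/2}+CN^{-c}(\|h\|_{C^2}+\|e\|_2).$$
*It satisfies $\|Z\|_{C^{m+1}}\le C_m(\|h\|_{C^m}+\|e\|_2)$ for every noninteger $m>1$.*

*Proof.* Form $\bar e$ in $\mathbb R^D$, and let $\tilde e(x)$ be its projection onto $T_x\mathcal M$. Expand $u^2$. Apply Lemma 1(b) to the term containing both $e_i$ and $e_j$, and Lemma 1(a) to the others.

Up to the errors in that lemma, the terms quadratic in a single $e_i$ sum to $N^{-1}\sum Q_{x_i}(e_i)$, where $Q_x$ is smooth and positive definite on $T_x\mathcal M$. By (S), the mixed term is at most $C\|\bar e\|_{H^{-1/2}}\|e\|_2+CN^{-c}\|e\|_2^2$. This proves (a), with $Le$ consisting of sufficiently many Laplace eigenfunction coefficients of $\bar e$.

Splitting the quadratic terms into cell means and cell variances gives
$$\langle u^2\rangle=\frac14\int|I(h+\mathcal L_{\tilde e}g)|^2d\mu+\frac1N\sum_iQ_{x_i}(e_i-\tilde e(x_i))+O(N^{-c})(\|h\|_{C^1}^2+\|e\|_2^2).$$
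Here $\mu$ is viewed on $S\mathcal M$, where it has a smooth positive density. By Proposition 2, the bound in (b) holds with $\tilde e$ in place of $Z$.

To smooth $\tilde e$, write $\mathcal LZ=\mathcal L_Zg$ and $P=\mathcal L^*\mathcal L+\exp(-\nabla^*\nabla)$. This operator is elliptic and positive. Set
$$Z=\tilde e-P^{-1}\mathcal L^*(h+\mathcal L\tilde e).$$
Then $\|Z-\tilde e\|_{L^2}+\|h+\mathcal LZ\|_{H^{-1}}\le C\|h+\mathcal L\tilde e\|_{H^{-1}}$. Moreover $PZ=\exp(-\nabla^*\nabla)\tilde e-\mathcal L^*h$, so Schauder estimates give the Hölder bounds. Passing from the $L^2$ norm of $Z-\tilde e$ to its sample norm costs a constant factor and an error $C\rho(\|Z\|_{C^1}+\|e\|_2)$. ∎

### II.D. From the samples to a few rays

At bounded degree, some vertices have nearly parallel rays and are poorly located by their neighbors. We must control how the resulting errors spread.

#### II.D.1. Expansion and trilateration

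Fix a number $k'$ of columns of the table, and let $n_j$ count their rays ending at $j$. These counts are sums of independent indicators with means at most $Ck'$, and they are negatively associated. Chebyshev's inequality gives w.h.p.
$$\|n/k'\|_3\le C,\qquad\text{with $C$ independent of }k'.\tag{6}$$

In the rest of this subsection we use only the first $k_0$ rays of each vertex. Say that $i$ *leans on* a set $T$ if at least $k_0/10$ of them end in $T$.

**Lemma 3.** *Given $\Lambda\ge3$, for all large $k_0$ there is $\beta>0$ such that w.h.p. the following holds. Whenever $|T|\le\beta$, the set of vertices leaning on $T$ has size at most $|T|/\Lambda$. Consequently, every $B$ with $|B|\le\beta/2$ lies in a set $\hat B$ with $|\hat B|\le2|B|$ on which no outside vertex leans.*

*Proof.* By (S) and Sobolev embedding, $K$ maps $L^q$ to $L^2$ for some $q<2$. Lemma 1(b) therefore gives
$$\langle1_S(i)1_T(j)\rangle\le C|T|^c\sqrt{|S||T|}.$$
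Failure of the first claim gives sets with $\#S=s\le\beta N$ and $\#T=\Lambda s$ such that at least $k_0s/10$ rays go from $S$ to $T$. By Chernoff's inequality, this has probability at most
$$\sum_{1\le s\le\beta N}\Big[(3N/s)^{1+\Lambda}\big(C_\Lambda(s/N)^c\big)^{k_0/10}\Big]^s.$$
For large $k_0$ and small $\beta$ the bracket is at most $s/N$, so the sum tends to zero.

To build $\hat B$, add leaning vertices one at a time. If the set reached twice its original size, half of its members would lean on it, contradicting the first claim. ∎

Define the *condition number* $\kappa_i\in[1,\infty]$ as the least constant such that
$$d(x_i,x')\le\kappa_i\max_{l\in A}|d(x',x_{j(i,l)})-d(x_i,x_{j(i,l)})|\tag{7}$$
for every $x'\in\mathcal M$ and every set $A$ of at least $k_0/10$ rays from $i$.

**Lemma 4.** *One can fix $k_0$ and $\beta$ so that w.h.p. the conclusions of Lemma 3 hold, all $\kappa_i$ are finite, and the following is true. Let $s>0$ and $E_i\ge0$, with $|\{i:E_i>s\}|\le\beta$. Suppose that, for every $i$ and every way of discarding fewer than $k_0/10$ of its rays,*
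$$E_i\le2\kappa_i\Big(s+\max_{l\text{ not discarded}}E_{j(i,l)}\Big).\tag{8}$$
*Then $\|E\|_p\le Cs$.*

*Proof.* We first bound the tail of $\kappa_i$. Put $x=x_i$ and write $x'=\exp_x(r\xi)$, with $|\xi|=1$ and $r=d(x,x')$. Define
$$\phi_{r,\xi}(y)=\frac{d(x',y)-d(x,y)}r,$$
extended by continuity to $r=0$. For $y$ near $S_t(x)$, this family is uniformly Lipschitz in $(r,\xi,y)$, and it is smooth near its zeros.

By (G), each zero on $S_t(x)$ is regular, except at the midpoint when $r=2t$. There the Hessian is nondegenerate, because $x$ and $x'$ are not conjugate. At $r=0$ the function is minus the cosine of an angle, so its zeros are again regular. By compactness, the area of $\{|\phi_{r,\xi}|\le\tau\}$ is at most $C\tau^{1/2}$. Lemma 1(a) gives the same bound for the probability that a ray ends in this set, provided $\tau\ge N^{-c}$.

Take a union bound over a $\lambda^{-1}$-net of parameters and over the sets $A$. For $k_0\ge40\nu$ and $1\le\lambda\le N^c$,
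$$\mathbb P(\kappa_i>\lambda)\le C\lambda^\nu2^{k_0}(C\lambda^{-1/2})^{k_0/10}\le(C_1/\lambda)^{k_0/40},$$
where $C_1\ge1$ is independent of $k_0$. For large $k_0$, w.h.p. every $\kappa_i$ is at most $N^c$, and we may truncate at that value. With $q=k_0/80$, we then have $\mathbb E\kappa_i^q\le(2C_1)^q$.

Let $\Gamma_i^r$ be the largest product of the numbers $4\kappa_j$ along a self-avoiding directed path from $i$ with at most $r+1$ vertices. The rows of the table are independent. Revealing them along each path gives, for large $k_0$,
$$\mathbb E(\Gamma_i^r)^q\le\big(k_0(8C_1)^q\big)^{r+1}\le(16C_1)^{q(r+1)}.$$
Take $q\ge8p$. Then w.h.p.
$$\|\Gamma^r\|_{2p}\le(32C_1)^{r+1}\quad\text{for all }r.$$
Indeed, Markov's inequality bounds the failure probability at $r$ by $2^{-2p(r+1)}$, which is summable. For fixed $r$, that probability tends to zero by Chebyshev's inequality, since explorations from two distinct vertices meet with probability $O(1/(N\delta))$.

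Now choose $\Lambda=(64C_1)^{2p}$ in Lemma 3. Put $S_0=\{E>s\}$, and let $S_{r+1}$ consist of the members of $S_r$ that lean on $S_r$. Then $|S_r|\le\Lambda^{-r}$.

For $i\in S_r\setminus S_{r+1}$, discard the rays ending in $S_r$. By (8), some neighbor $j\notin S_r$ satisfies $E_i\le4\kappa_i\max(s,E_j)$. Repeating this follows a self-avoiding path and gives $E_i\le s\Gamma_i^r$. By Hölder's inequality,
$$\|E\|_p\le s+s\sum_r\Lambda^{-r/(2p)}\|\Gamma^r\|_{2p}\le Cs.\qquad∎$$

#### II.D.2. Linear stability on the sparse graph

**Proposition 3.** *There is a constant $k_1\ge k_0$ with the following property. Put*
$$\|u\|_*=\Big\|\max_{l\le k_1+1}|u_{i,j(i,l)}|\Big\|_{10}.$$
*W.h.p., simultaneously for all $(h,e)$, the field $Z$ of Lemma 2 satisfies*
$$\|h+\mathcal L_Zg\|_{H^{-1}}+\|e-Z\|_2\le C\|u(h,e)\|_*+CN^{-c}(\|h\|_{C^2}+\|e\|_4).$$

The first $k_1$ rays confine the approximate solutions to a set of small entropy. One further ray per vertex then tests that whole set.

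*Proof.* Let $\|u\|_\circ$ be the same norm with $l\le k_1$.

*Step 1.* We claim that, with $C_0$ independent of $k_1$,
$$\|e\|_4\le C_0\big(\|e\|_2+\|u(0,e)\|_\circ\big).$$
Normalize the bracket to one. For large $\lambda$, let $B$ be the set of vertices with $|u(0,e)|>\lambda$ on one of their first $k_0$ rays. Then $|B|\le\lambda^{-10}$.

Put $E_i=|e_i|$ outside $\hat B$, and $E_i=0$ on $\hat B$. Letting $x'\to x_i$ in (7), and using only rays that avoid $\hat B$, gives (8) with $s=\lambda$. Also $|\{E>\lambda\}|\le\lambda^{-2}\le\beta$. Lemma 4 gives $\|E\|_p\le C\lambda$. Hence $|\{|e|>\lambda^2\}|\le C\lambda^{-10}$, which proves the claim.

*Step 2.* For large $k_1$ we claim that
$$\|e\|_4\le C\big(\|u(0,e)\|_\circ+|Le|\big).\tag{9}$$
By Step 1, it suffices to rule out $\|e\|_2=1$ when the bracket is below a small constant $\eta$. Such an $e$ has $\|e\|_4\le2C_0$. Truncating and rounding gives $e'$ with $\|e-e'\|_3\le\eta$, taken from a fixed family of at most $C_\eta^N$ vectors whose entries are bounded by $C_\eta$.

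By (6) and Hölder's inequality, the mean of $u(0,e')^2$ over the $Nk_1$ rays is at most $C\eta^2$, with $C$ independent of $k_1$. For $k_1$ large in terms of $\eta$, Hoeffding's inequality holds simultaneously over the family and gives $\langle u(0,e')^2\rangle\le C\eta^2$. For small $\eta$ this contradicts Lemma 2(a). Fix such a $k_1$.

*Step 3.* For dyadic $\tau\in[N^{-1/(\nu+5)},1]$, consider the pairs with
$$\|h\|_{C^1}+\|e\|_4\le1,\qquad\|u(h,e)\|_\circ\le\tau.$$
Choose among them a $\tau$-net for the seminorm $\|h\|_{C^0}+|Le|$, with at most $\exp(C\tau^{-\nu})$ members. By (9), it is also a $C\tau$-net for $\|h\|_{C^0}+\|e\|_4$. It does not depend on column $k_1+1$.

Independent nonnegative variables $Y_i$ with total mean $M$ satisfy
$$\mathbb P\Big(\sum Y_i\le M/2\Big)\le\exp\Big(-\frac{M^2}{8\sum\mathbb EY_i^2}\Big).$$
Each member of the net has $\langle u^4\rangle\le C$. If it has $\langle u^2\rangle\ge\tau^2$, then its mean square on column $k_1+1$ is at least $\langle u^2\rangle/2$, except with probability $\exp(-cN\tau^4)$. W.h.p. this holds for all members and all $\tau$.

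Now take a normalized pair with $\|u\|_*\le\tau$. By (6), its approximant in the net has mean square at most $C\tau^2$ on column $k_1+1$. Thus $\langle u^2\rangle\le C\tau^2$ for the approximant, and hence for the original pair. By homogeneity,
$$\langle u^2\rangle^{1/2}\le C\|u\|_*+CN^{-c}(\|h\|_{C^1}+\|e\|_4).$$
Lemma 2(b) completes the proof. ∎

### II.E. Data-driven reconstruction

#### II.E.1. Initial placement

This stage uses all $k$ rays. Put
$$A(a,b)=\frac1{Nk}\sum_{i,l}a_ib_{j(i,l)}.$$
Hoeffding's inequality over sign vectors, together with Lemma 1(b), gives w.h.p.
$$\Big|A(a,b)-\int\bar a(x)\bar b(y)\,d\mu\Big|\le3k^{-1/2}\quad\text{for all }a,b\in[-1,1]^N.\tag{10}$$

Take any model, partition its manifold into finitely many *regions* of diameter at most $\eta$, and assign each vertex to a region. Let $\hat a$ be the step function of averages over assigned vertices, set to zero on empty regions. We call the assignment an *$\eta$-fit* if:

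- the proportions of vertices in the regions are within $\eta$, in $\ell^1$, of their $\mathsf p$-measures;
- $|A(a,b)-\int\hat a(x)\hat b(y)\,d\mu|\le\eta$ for all $a,b\in[-1,1]^N$.

**Lemma 5.** *For every $\sigma_0>0$ there is $\eta>0$ with the following property. Suppose one table has $\eta$-fits to two models of $\mathfrak M$, with metrics $g,g'$. Let $x_i,y_i$ be points in the two regions assigned to $i$. Then some diffeomorphism $F$ satisfies*
$$\|F^*g'-g\|_{C^0}\le\sigma_0,\qquad\|d(x_i,F^{-1}y_i)\|_p\le\sigma_0.$$
*It can be chosen to be an isometry between two metrics of $\mathfrak M$, so the derivatives of $F^{\pm1}$ have bounds depending only on $\mathfrak M$.*

*Proof.* Take a sequence of counterexamples with $\eta\to0$. Along a subsequence both models converge, and the empirical law of $(x_i,y_i)$ converges to a coupling $\pi$ of $\mathsf p$ and $\mathsf p'$.

For continuous $a$ on $\mathcal M\times\mathcal M'$, the step functions of the first fit converge weakly to $\mathbb E_\pi[a\mid x]$. Those of the second converge weakly to $\mathbb E_\pi[a\mid y]$. By the compactness in (S), we may pass to the limit in both descriptions of $A(a,b)$. This gives the operator identity
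$$K\,\mathbb E_\pi[\,\cdot\mid x]=K'\,\mathbb E_\pi[\,\cdot\mid y]\quad\text{on }L^2(\pi).\tag{11}$$
Square both sides and compare the sets where their kernels are positive. By (G), for $\pi\otimes\pi$-almost every pair,
$$d(x,\tilde x)<2t\iff d'(y,\tilde y)<2t.$$

Suppose $(x_1,y)$ and $(x_2,y)$ lie in the support of $\pi$, with $x_1\ne x_2$. Since $2t<\operatorname{inj}(\mathcal M)$, the open set where $d(x_1,\tilde x)<2t<d(x_2,\tilde x)$ is nonempty. Every support point $(\tilde x,\tilde y)$ above it has $d'(y,\tilde y)=2t$. This is impossible, because that sphere has measure zero.

The same argument applies with the manifolds exchanged. The support is therefore the graph of a homeomorphism $F$. By (11), $F\times F$ carries $\mu$ to $\mu'$, so $F$ preserves distance $t$ in both directions. By Theorem 2, it is an isometry of the limiting metrics. It satisfies the conclusion far enough along the sequence, a contradiction. ∎

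**Lemma 6.** *For every $\eta>0$ and all large $k$, w.h.p. the true positions give an $\eta$-fit to the true model. Moreover, w.h.p. an $\eta$-fit to a member of a fixed finite subset of $\mathfrak M$ can be found in polynomial time.*

*Proof.* By (S), $K$ can be approximated in operator norm by Lipschitz kernels, uniformly over $\mathfrak M$. Thus (10) has the following consequence. For any $\eta'>0$, any sufficiently fine fixed partition, and large $k$, the *true assignment* of $i$ to the region containing $x_i$ is an $\eta'$-fit.

Alon and Naor [6] give a polynomial-time algorithm that finds sign vectors attaining an absolute fraction $c_*>0$ of the maximum of a bilinear form on the cube. It provides a test that accepts every $c_*\eta$-fit and accepts only $\eta$-fits.

Fix a partition as above for $\eta'=c_*\eta/3$, with regions of positive volume and null boundary. Fix finitely many reference models so that the true assignment is a $2\eta'$-fit to one of them. It suffices to produce a bounded list of assignments, one of which differs from the true assignment on an arbitrarily small prescribed fraction of the vertices.

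Start with the trivial partition of the vertex set, and let $\Pi$ average over its groups. Fix a small $\zeta>0$, and apply the Alon–Naor algorithm to $A(a-\Pi a,b)$. If it returns a value above $\zeta$, split every group by the sign of $a$ and repeat.

To bound the number of splits, let $\Pi_0$ average over the classes of a true assignment that is a $\zeta/8$-fit. Its rank is bounded. At a split, the vector $a'=a-\Pi a$ has $\|a'\|_2\le1$ and $\|a'\|_\infty\le2$, so
$$\|\Pi_0a'\|_2\ge A(\Pi_0a',b)\ge\zeta/2.$$
Since $a'$ lies in the new range of $\Pi$ and is orthogonal to the old one, $\operatorname{tr}(\Pi_0\Pi)$ increases by at least $\zeta^2/4$. The process therefore stops after boundedly many splits.

At the end, $|A(a-\Pi a,b)|\le\zeta/c_*$ on the whole cube. Take $b_j=\phi(x_j)$, with $\phi$ smooth and $|\phi|\le1$. For large $k$ and $N$, (10) shows that $f_i=K\phi(x_i)$ satisfies $\|f-\Pi f\|_1\le C\zeta$.

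By (G), the functions $K\phi$ separate points. Finitely many of them therefore separate all pairs farther apart than a prescribed distance, uniformly over $\mathfrak M$. For small $\zeta$, a random vertex and a random member of its group thus lie in the same region with probability as close to one as desired. The list of all assignments of groups to regions has the required property. ∎

#### II.E.2. Refinement

A *state* consists of a smooth metric $g'$ and points $y_i$ on the manifold $\mathcal M'$ selected above. The *residual* of an edge is $d_{g'}(y_i,y_j)-t$.

Let $3\alpha=\min(c,\varepsilon/2)$, with $c$ from Proposition 3. Choose $\theta>0$ small in terms of $\alpha$, and then a noninteger $m>6/(\theta\alpha)$. The implied constants in exponents $O(\theta)$ below depend only on $\nu$ and $D$.

A state has *accuracy $\sigma$* if some diffeomorphism $F$ satisfies
$$\|F^*g'-g\|_{C^0}\le\sigma,\qquad\|d(x_i,F^{-1}y_i)\|_p\le\sigma,\qquad\|g'\|_{C^m}+\|F\|_{C^{m+1}}\le\sigma^{-\theta m}.$$

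**Proposition 4.** *Fix a bound for $\|F^{\pm1}\|_{C^5}$. There is $\sigma_0>0$ such that, on the events of Section II.D, the following holds for $\delta^{1-\varepsilon/2}\le\sigma\le\sigma_0$. From a state of accuracy $\sigma$, using only the first $k_1+1$ columns, one can compute a state of accuracy $\sigma^{1+\alpha}$. Its diffeomorphism is $F\circ\psi$, where $\psi$ is within $\sigma^{1/2}$ of the identity in $C^5$.*

*Proof.* We use Hölder interpolation and the standard estimates for products, compositions and inverses [7, Appendix A]. These are linear in the highest norms when the low norms are bounded.

*The linearized step.* Put $\Omega=\sigma^{-\theta(1+\alpha/2)}$. Consider increments $(\dot g,\dot y)$ in which $\dot g$ is a tensor-valued trigonometric polynomial on $\mathbb R^D$ of degree at most $\Omega$, and
$$\|\dot g\|_{L^2(\mathbb T^D)}\le C\sigma,\qquad\|\dot y\|_p\le C\sigma.$$
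The updated state is $g''=g'+\dot g|_{\mathcal M'}$ and $y_i'=\exp_{y_i}\dot y_i$, using a fixed background exponential map.

Choose the increment that minimizes the $\|\cdot\|_*$ norm of the linearized residual. Omit edges whose present residual exceeds $t/2$ in absolute value. This is a convex program.

Every allowed increment has $\|\dot g\|_{C^5}\le C\sigma^{1-O(\theta)}$ and $\|\dot g\|_{C^m}\le C\Omega^m$. By interpolation, $g'$ is close to $F_*g$ in $C^4$. On a retained edge, the linearization error is therefore at most
$$C\big(\|\dot g\|_{C^4}^2+|\dot y_i|^2+|\dot y_j|^2\big).$$
This is Taylor's theorem for small displacements, and it is trivial for large ones. On an omitted edge, some endpoint has position error at least $c$, so any residual there is bounded by a constant times the squared position errors. By (6) and $p\ge40$, all these errors have $\|\cdot\|_*$ norm at most $C\sigma^{2-O(\theta)}$.

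Extend $F_*g-g'$ to the torus. By Jackson's theorem, it has an allowed approximation with uniform error $C\Omega^{-m}\sigma^{-\theta m}\le\sigma^2$. Moving each $y_i$ to $F(x_i)$ is also allowed. This competitor has residual $O(\delta+\sigma^2)$. Hence the computed state has residual $O(\delta+\sigma^{2-O(\theta)})$ in $\|\cdot\|_*$.

Write $h=F^*g''-g$ and $F^{-1}y_i'=\exp_{x_i}e_i$, with $e_i$ shortest. Then
$$\|e\|_p\le C\sigma,\qquad\|h\|_{C^5}\le C\sigma^{1-O(\theta)},\qquad\|h\|_{C^m}\le C\Omega^m.$$
Linearizing at the true configuration gives $\|u(h,e)\|_*\le C(\delta+\sigma^{2-O(\theta)})$. Since $\delta\le\sigma^{1+\varepsilon/2}$ and $N^{-1}\le\sigma$, Proposition 3 gives
$$\|h+\mathcal L_Zg\|_{H^{-1}}+\|e-Z\|_2\le C\sigma^{1+3\alpha-O(\theta)}.$$
Also $\|Z\|_{C^5}\le C\sigma^{1-O(\theta)}$ and $\|Z\|_{C^{m+1}}\le C\Omega^m$. Splitting at frequency $\sigma^{-3\theta}$ upgrades the $H^{-1}$ bound to a $C^0$ bound of the same form, since the high frequencies contribute $O(\sigma^{\theta m})$.

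Put $\psi(x)=\exp_xZ(x)$ and $F_1=F\circ\psi$. Then
$$F_1^*g''-g=h+\mathcal L_Zg+O(\sigma^{2-O(\theta)}),\qquad E_i:=d(x_i,F_1^{-1}y_i')\le C|e_i-Z(x_i)|.$$
For small $\theta$ and $\sigma_0$, both $\|F_1^*g''-g\|_{C^0}$ and $\|E\|_2$ are at most $\sigma^{1+5\alpha/2}$. The high norms of $g''$ and $F_1$ total at most $C\Omega^m\le\sigma^{-\theta m(1+\alpha)}$. It remains to restore the $\ell^p$ bound on the positions.

*The relocation step.* Use the first $k_0$ rays, and put $s=\sigma^{1+2\alpha}$. The sum of $\delta$ and the largest distance distortion of $F_1$ is at most $s$. The set $B=\{E>s\}$ has size at most $\beta/2$.

Call a ray *consistent* if its absolute residual is at most $3s$. Repeatedly delete any vertex with fewer than $9k_0/10$ consistent rays to surviving vertices. Every vertex outside $\hat B$ survives.

Keep the survivors fixed. Whenever a deleted vertex has at least $9k_0/10$ rays to vertices already placed, place it so as to minimize, to within $s$, the $\lceil k_0/2\rceil$-th smallest absolute residual on those rays. By Lemma 3, all vertices are placed after $O(\log N)$ rounds.

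Let $E_i$ now denote the final errors. Discard fewer than $k_0/10$ rays from $i$, and let $E^*$ be the largest error at a remaining endpoint.

- If $i$ survived, its remaining consistent rays to survivors and (7) give $E_i\le\kappa_i(4s+E^*)$.
- If $i$ was relocated, its true position had at least $8k_0/10$ absolute residuals bounded by $s+E^*$. The chosen position therefore has at least $k_0/2$ bounded by $2s+E^*$. At least $4k_0/10$ of these rays were not discarded, so (7) gives $E_i\le\kappa_i(3s+2E^*)$.

Thus (8) holds with $4s$ in place of $s$, and $\{E>4s\}\subset\hat B$. Lemma 4 yields $\|E\|_p\le Cs\le\sigma^{1+\alpha}$. ∎

#### II.E.3. Choice of parameters and running time

*Proof of Theorem 1.* Fix $k_0$ and $k_1$ as in Section II.D, and then $\alpha,\theta,m$. Fix $\sigma_0$ from Proposition 4, using a $C^5$ bound sufficiently larger than the one in Lemma 5. Decrease $\sigma_0$ so that $\sigma_0^{-\theta m}$ exceeds the high norms supplied by Lemma 5, and so that $\sum_r\sigma_r^{1/2}$ is small, where $\sigma_{r+1}=\sigma_r^{1+\alpha}$. Finally choose $\eta$ by Lemma 5 and $k>k_1$ by Lemma 6. None of these choices depends on $N$.

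W.h.p., Lemmas 5 and 6 produce a state of accuracy $\sigma_0$. Apply Proposition 4 until $\sigma_r<\delta^{1-\varepsilon/2}$. The changes of diffeomorphism are summable in $C^5$, so the required bound persists. No further probability estimate is needed, because Section II.D holds simultaneously for all perturbations.

At termination,
$$\max_id(x_i,F^{-1}y_i)\le N^{1/p}\sigma_r\le\delta^{1-3\varepsilon/4}.$$
The metric error is at most $\sigma_r$, and it changes distances by at most $C\sigma_r$. This proves the stated bound for large $N$.

There are $O(\log\log N)$ refinements. The finitely many constants and reference objects are built into the algorithm. The underlying manifolds may be taken real algebraic, and the reference data replaced by sufficiently accurate finite approximations.

Each refinement needs numerical accuracy only $N^{-C}$. Distances, their first variations and the relocation minima can be computed to that accuracy by grid search and numerical integration of the geodesic equation, in fixed dimension. The convex program has polynomial size and is solved by the ellipsoid method. Stopping at the resulting polynomial time bound does not affect successful runs. ∎

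## III. LIMITS OF RECONSTRUCTION

The exponent of $\delta$ in Theorem 1 cannot exceed one, even when the manifold is known.

**Proposition 5.** *Fix a model with $2t<\operatorname{inj}(\mathcal M)$, fix $k$, and let $\delta\in[N^{-1+\varepsilon},N^{-\varepsilon}]$. For large $N$, every estimator based on the geodesic graph misses $d(x_1,x_2)$ by at least $c\delta/k$ with probability at least $1/3$. Here $c>0$ depends only on the model and $t$.*

*Proof.* Move $x_1$ for time $s=c_1\delta/k$ along a smooth vector field with finitely many zeros. The law of the samples changes by $o(1)$ in total variation. The derivative of $d(x_1,x_2)$ is almost surely nonzero. Hence this distance changes by at least $c_2s$ with probability at least $0.9$, for some $c_2>0$.

The expected number of changes in $\mathcal N_1$ is $O(Ns)$. Each affects the ray laws of two vertices, by $O(1/(N\delta))$ in total variation. The two tables can therefore be coupled to agree with probability $1-O(ks/\delta)-o(1)$, which exceeds $0.9$ for small $c_1$.

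When both events occur, the estimator errs by at least $c_2s/2$ on one of the two configurations. Its failure probability is thus at least $0.4-o(1)$. ∎

A restriction on $t$ is also necessary. Take the uniformly sampled unit sphere with $w=1$ and $t=\pi/2$, which is half the injectivity radius. Replacing any sample by its antipode leaves every $\mathcal N_i$ unchanged, so the distances cannot be recovered. We do not know whether Theorem 1 holds for every $t<\operatorname{inj}(\mathcal M)/2$. Condition (B) gives that entire range in nonpositive curvature.

## IV. RELATED WORK

The geodesic graph, and the proposal to embed data from it, are due to Kumar and Sarovar [1]. Their convergence theory and that of Kumar [2] concern the accuracy of individual rays. Theorem 1 concerns what can be recovered once only the endpoints are retained.

Reconstruction of an unknown manifold from noisy distances was developed by Fefferman, Ivanov, Lassas and Narayanan [8], and further by Fefferman, Marty and Ren [9]. The closest results for unweighted graphs with long edges are those of Huang, Jiradilok and Mossel. In [10] they use a monotone Lipschitz connection probability and average degree at least $\sqrt N$ times logarithmic factors. In [11] they obtain errors below the sample spacing in dimensions above five. Dani, Díaz, Hayes and Moore [12] recover positions more accurately than the connection radius in disc graphs.

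At bounded degree, Dubin, Gorski and Michelen [13] show that the giant component of a graph with short edges approximates the manifold as a metric space. These observation models differ from ours, so the theorems do not contain one another. What the nearly exact edge length gains here is bounded degree together with accuracy far below the sample spacing. Random annulus graphs were studied, for connectivity and community recovery, by Galhotra, Mazumdar, Pal and Saha [14].

Theorem 2 belongs to the tradition of Beckman and Quarles [15]. Mainkar and Schmidt [16] conjectured a Riemannian version of their theorem. They proved cases involving two incommensurable distances, two-point homogeneous spaces, or periodic geodesic flows, and they review earlier results for CAT(0) spaces. Identities (3) and (4) are the two ingredients of the classical Pestov argument; see [4]. Our addition is the use of periodicity to improve its constant from $1$ to below $1/9$.

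Several algorithmic ideas are borrowed. The grouping in Lemma 6 adapts the weak regularity method of Frieze and Kannan [17]. Pruning a sparse random graph to a reliable core appears in Alon and Kahale [18], and correcting errors by expansion in Sipser and Spielman [19]. The increasing frequency cutoff is the Nash–Moser device, as in [7].
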